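# Detection limits for multiple change points in a stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic heat equation on $(0,1)$ is observed over a fixed time interval through local measurements of resolution $\delta$, formed with a smooth kernel of non-zero integral. We test a constant diffusivity against step functions with at most $m$ jumps, which stay away from the boundary but may be arbitrarily close to each other. For $4\le m\le\delta^{-\gamma}$ with $\gamma<7/4$, the minimax separation in squared $L^2$-distance is of order
$$m\,\delta^{4/3}\log^{1/6}\Big(1+\frac1{\delta m^2}\Big).$$
Thus, for every fixed $m$, layers much thinner than $\delta$ can be detected. Locating a change is harder. If one jump is accompanied by $3p+1$ arbitrarily small ones, its position cannot be estimated faster than $\delta^{1+1/(2p+1)}$, while the rate $\delta$ remains attainable. The lower bounds come from layered media placed between measurement windows. The test rests on a positivity identity for thermal waves.

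## 1 Introduction

Composite materials contain coatings and inclusions that can be much thinner than the resolution of a measuring device. In a static image, such structure can average out completely. A fluctuating temperature field carries more information, since the correlation of two measurements depends on all the material between them. We determine how much this helps in detecting changes of the diffusivity.

Local measurements of stochastic partial differential equations (SPDEs) go back to Altmeyer and Reiß [1]. Reiß, Strauch and Trottner [12] used them to locate a single jump of the diffusivity. They obtain the rate $\delta$ for a non-vanishing jump and a limit theorem for faint jumps. They argue from the spacing of the measurements that $\delta$ is optimal, but do not prove a lower bound. Tiepner and Trottner [14] estimate interfaces in higher dimensions by unions of grid cells. Lower bounds for SPDE coefficients are given in [2] for constant coefficients and in [11] for generators with a common domain, which excludes moving a jump. For independent observations, sharp results on multiple change points can be found in [15].

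We keep the equation and the data of [12] and allow several jumps, with no spacing condition. Theorem 3.2 gives matching upper and lower bounds for detecting $m$ interior jumps, for kernels of non-zero integral and $4\le m\le\delta^{-\gamma}$, $\gamma<7/4$. For fixed $m$, the critical squared distance is $\delta^{4/3}\log^{1/6}(1/\delta)$. Four jumps suffice to hide a defect of this size, and further jumps do not change the exponent. Theorem 3.8 shows that, near an existing jump, further jumps do change the exponent. The exponent one in the rate of [12] is therefore best possible once any finite number of arbitrarily small additional steps is admitted.

Several ideas come from elsewhere. Hiding an inclusion by coatings is classical, and cancellation to higher order is developed in [3]. That approximate thermal cloaks show up in transient measurements was demonstrated in [13]. Comparing the attenuation and the phase of a thermal wave is Ångström's method [4]. Our positivity identity is related to the sign of the Burnett coefficient in homogenisation [8] and to the control of $H^{-1}$-norms by transmission coefficients [9]. The threshold and the sparse prior follow [5, 7].

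Section 2 describes the model. Section 3 defines the test and contains both theorems with the main steps of their proofs. Section 4 discusses the results. The technical arguments are in Appendices A to C.

## 2 Background

Fix $T>0$, $0<\underline\vartheta<\overline\vartheta$ and $\kappa\in(0,1/2)$. A *diffusivity* is a measurable function $\vartheta\colon(0,1)\to[\underline\vartheta,\overline\vartheta]$. Let $\Delta_\vartheta=\nabla\vartheta\nabla$ be defined through its quadratic form on $H_0^1(0,1)$. We consider the mild solution of
$$dX(t)=\Delta_\vartheta X(t)\,dt+dW(t),\qquad X(0)=0,$$
where $W$ is a cylindrical Brownian motion on $L^2(0,1)$.

### 2.1 Observation scheme

Let $K\in C^\infty(\mathbb R)$ be supported in $[-1/2,1/2]$ with $\|K\|_{L^2}=1$. Put $\delta=1/n$ and $K_{\delta,i}(x)=\delta^{-1/2}K(x/\delta-i+1/2)$. As in [12], the data are
$$\langle X(t),K_{\delta,i}\rangle,\qquad\langle X(t),K_{\delta,i}''\rangle,\qquad t\in[0,T],\quad i=1,\dots,n.$$
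Their law is denoted by $\mathbb P_\vartheta$. Our procedures use only the first family, and the lower bounds allow both.

Let $\Theta_m$ be the set of piecewise constant diffusivities with at most $m$ jumps, all in $[\kappa,1-\kappa]$. Write $d$ for the distance in $L^2(0,1)$. The minimax testing risk at squared distance $\psi$ is
$$\mathcal R_\delta(m,\psi)=\inf_\phi\Big\{\sup_{\vartheta\in\Theta_0}\mathbb P_\vartheta(\phi=1)+\sup_{\vartheta\in\Theta_m,\ d^2(\vartheta,\Theta_0)\ge\psi}\mathbb P_\vartheta(\phi=0)\Big\},$$
where $\phi$ runs over all tests and an empty supremum is zero.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,T,\kappa,\underline\vartheta,\overline\vartheta$ and on other quantities declared fixed, but not on $\delta$, $m$ or $\vartheta$. Throughout, $\delta$ is sufficiently small in terms of these fixed quantities.

### 2.2 General setting

We measure space in cells. The field $Y(t,x)=\delta^{-1/2}X(\delta^2t,\delta x)$ solves $dY=-AY\,dt+dW$ on $(0,n)$ up to time $N=Tn^2$, with a new cylindrical Brownian motion. Here
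$$A=-\partial_x r^{-1}\partial_x,\qquad r(x)=1/\vartheta(\delta x),$$
and we call $r$ the *resistivity*. Its square root takes values in $\mathcal C=[\overline\vartheta^{-1/2},\underline\vartheta^{-1/2}]$. Poincaré's inequality gives $A\ge\lambda_*:=\underline\vartheta\pi^2/n^2$. We write $R(z)=(z+A)^{-1}$.

With $K_i=K(\cdot-i+1/2)$, the data are equivalent to $Y_i(t)=\langle Y(t),K_i\rangle$ and $\langle Y(t),K_i''\rangle$ for $t\le N$. Integrals $\int fg$ of complex functions involve no conjugation.

### 2.3 Motivation: Two related model problems

Suppose first that only the averages $\int\vartheta K_{\delta,i}$ were observed. Two layers in one cell can cancel exactly. For $m\ge3$, a squared distance of order $\min(m\delta,1)$ would then be invisible even without noise.

Consider next a vector in $\mathbb R^n$ with at most $m$ non-zero entries, observed in Gaussian noise of level $\delta$. By [7, Theorem 1], the optimal error for the sum of its entries is of order $m\delta\sqrt\Lambda$, where
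$$\Lambda=\log(1+n/m^2).$$
The SPDE turns out to behave like this second problem. Each cell supplies a statistic with noise level $N^{-1/2}\asymp\delta$. However $m$ layers of relative width $w$ and fixed contrast are arranged, they leave a total signal of order at least $mw^3$. This suggests the critical width $w^3\asymp\delta\sqrt\Lambda$. The corresponding squared distance $m\delta w$ is of order
$$\psi_\delta(m):=m\,\delta^{4/3}\Lambda^{1/6}.$$

## 3 Proposed method and its optimality

### 3.1 Definition of the test

Assume $\int K\neq0$. Let $k=k_0e^{\mathrm i\pi/6}$ with a small constant $k_0>0$, and put $z=k^2$. The thermal wave $u$ and its flux $v$ solve
$$u'=rv,\qquad v'=zu,\qquad u(0)=0,\quad v(0)=1.$$
Define
$$q=q_1+\mathrm iq_2=ku/v,\qquad h=q_1-\sqrt3\,q_2,\qquad u_i=\int K_iu,\qquad\Gamma_{ij}=\int K_i\,R(z)K_j.$$
Let $\mathcal I=\{i_0,\dots,i_1\}$ with $i_0=\lceil\kappa n/2\rceil$ and $i_1=n-i_0$, and let $\mathbb D=\{\zeta\in\mathbb C:|\zeta-1|\le1/4\}$.

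**3.1 Lemma.** *For sufficiently small fixed $k_0$ and every diffusivity, the following hold.*

*(i) The functions $u,v$ have no zeros in $(0,n]$. On $[1/k_0,n]$ we have $|q|\asymp h\asymp1$ and*
$$q'=k(r-q^2),\qquad -q_2=\sqrt3\,\frac{q_2^2}{h}-\frac{(\log h)'}{4k_0}.\tag{3.1}$$

*(ii) For $i\in\mathcal I$, the vector $\mathbf\Gamma_i=(\Gamma_{i-1,i+2},\Gamma_{i,i+2},\Gamma_{i+1,i+2})$ is a multiple of $(u_{i-1},u_i,u_{i+1})$. Moreover, $|\Gamma_{i,i+2}|\asymp1$, and $u_i/u_{i-1}$ and $u_{i+1}/u_i$ lie in $\mathbb D$.*

*Proof.* See Appendix A. ∎

The second identity in (3.1) is the basis of the test. Up to a derivative, $-q_2$ is non-negative, so the contributions of different layers cannot cancel.

For small $k_0$, the map $\zeta\mapsto2\cosh(k\zeta)$ is biholomorphic near $\mathcal C$. Choose a real-valued $\Psi\in C_c^\infty(\mathbb C)$ with $\Psi(2\cosh k\zeta)=-\operatorname{Im}\zeta$ for $\zeta$ near $\mathcal C$. With the principal logarithm, set
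$$\ell_i=\frac1k\operatorname{Log}\frac{u_{i+1}}{u_i},\qquad L_i=\Psi\Big(\frac{u_{i-1}+u_{i+1}}{u_i}\Big),$$
$$\mathcal V=\min_{c\in\mathcal C}\sum_{i\in\mathcal I}|\ell_i-c|^2,\qquad S=\sum_{i\in\mathcal I}L_i.$$
If $r$ is constant on $(i-2,i+1)$, then $u_{i-1}+u_{i+1}=2\cosh(k\sqrt r)u_i$ and hence $L_i=0$. For $\vartheta\in\Theta_m$, at most $3m$ of the $L_i$ are therefore non-zero.

We estimate $\Gamma_{ij}$ by
$$\widehat\Gamma_{ij}=\frac2N\int_0^NZ_i(t)Z_j(t)\,dt,\qquad Z_i(t)=Y_i(t)-z\int_0^te^{-z(t-s)}Y_i(s)\,ds.$$
By Lemma 3.1(ii), there are fixed functions $H_1,H_2\in C_c^\infty(\mathbb C^3)$, with $H_2$ real-valued, such that $\ell_i=H_1(\mathbf\Gamma_i)$ and $L_i=H_2(\mathbf\Gamma_i)$ for every diffusivity. Put $\widehat\ell_i=H_1(\widehat{\mathbf\Gamma}_i)$ and $\widehat L_i=H_2(\widehat{\mathbf\Gamma}_i)$. Define $\widehat{\mathcal V}$ like $\mathcal V$, with $\widehat\ell_i$ in place of $\ell_i$. For constants $C_1,B>0$, let
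$$t_\delta=C_1\delta\sqrt\Lambda,\qquad f(x)=\operatorname{sign}(x)(|x|-t_\delta)_+,\qquad\widehat S=\sum_{i\in\mathcal I}f(\widehat L_i).$$
The test is
$$\phi=\mathbf 1\big\{\widehat{\mathcal V}+|\widehat S|>Bmt_\delta\big\}.\tag{3.2}$$
Since $m^2\Lambda$ increases in $m$, we always have $mt_\delta\gtrsim\delta$.

### 3.2 The minimax separation rate

**3.2 Theorem.** *Fix $\alpha\in(0,1)$.*

*(i) Suppose $\int K\ne0$. There is $C>0$ such that, for small $\delta$ and all $m\ge1$,*
$$\mathcal R_\delta\big(m,C\psi_\delta(m)\big)\le\alpha.$$
*This is achieved by the test (3.2) with suitable constants $C_1,B$.*

*(ii) For every $\gamma<7/4$ there is $c>0$ such that, for small $\delta$ and $4\le m\le\delta^{-\gamma}$,*
$$\mathcal R_\delta\big(m,c\,\psi_\delta(m)\big)\ge1-\alpha.$$
*If $K$ vanishes near $\pm1/2$, then for some $c>0$ and small $\delta$, $\mathcal R_\delta(m,c\min\{\psi_\delta(m),1\})\ge1-\alpha$ holds for all $m\ge4$.*

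For $m\ge\delta^{-1/2}$, the rate is $\psi_\delta(m)\asymp m^{2/3}\delta^{7/6}$. A deviation of fixed size is thus detected whenever $m=o(\delta^{-7/4})$, although there are only $\delta^{-1}$ measurement windows. The next three subsections provide the tools for the proof.

#### 3.2.1 Concentration analysis

The statistics $\widehat L_i$ are dependent and non-Gaussian. Nevertheless, their thresholded sum has the accuracy found in the sequence model.

**3.3 Proposition.** *Suppose $\int K\ne0$. For every diffusivity, $\mathbb E\sum_{i\in\mathcal I}|\widehat\ell_i-\ell_i|^2\lesssim\delta$. If $C_1$ is large enough, then $\mathbb E|\widehat S-S|\lesssim mt_\delta$ for all $m\ge1$ and $\vartheta\in\Theta_m$.*

*Proof.* See Appendix B. ∎

#### 3.2.2 Stability at constant diffusivities

**3.4 Proposition.** *Suppose $\int K\ne0$ and put $\mathcal E=\mathcal V+|S|+\delta$. If $\vartheta\in\Theta_0$, then $\mathcal E\lesssim\delta$. If $\vartheta\in\Theta_m$ with $m\ge1$, then*
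$$d^2(\vartheta,\Theta_0)\lesssim\delta\big(\mathcal E+m^{2/3}\mathcal E^{1/3}\big).$$

*Proof.* We use two estimates from Lemma A.1. For a constant $c_1>0$,
$$|q(x)-c|\lesssim e^{-c_1(x-y)}+\|r-c^2\|_{L^\infty(y,x)},\qquad c\in\mathcal C,\quad 0\le y\le x\le n,\tag{3.3}$$
$$|\ell_i-c|\lesssim\|q-c\|_{L^2(i-1,i+1)},\qquad 0\le c\le3\underline\vartheta^{-1/2},\quad i_0-1\le i\le i_1.\tag{3.4}$$
For constant $\vartheta$, they show that $\mathcal V$ is exponentially small in $n$. Since also $S=0$, the first claim follows. Now let $\vartheta\in\Theta_m$, and let $c$ attain the minimum defining $\mathcal V$.

*Step 1: the end points.* Let $c_-^2$ and $c_+^2$ be the values of $r$ near $0$ and $n$. By (3.3), $q=c_-+O(\delta)$ on $[i_0-2,\kappa n]$ and $q=c_++O(\delta)$ on $[(1-3\kappa/4)n,n]$. By (3.4), for each sign there are $\gtrsim n$ indices in $\mathcal I$ with $\ell_i=c_\pm+O(\delta)$. Hence $|c_\pm-c|\lesssim\sqrt{\delta\mathcal V}+\delta\lesssim\mathcal E$, and
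$$|q-c|\lesssim\mathcal E\quad\text{within distance 2 of }i_0\text{ and of }i_1.\tag{3.5}$$

*Step 2: summation.* The argument of $\Psi$ in $L_i$ is $e^{k\ell_i}+e^{-k\ell_{i-1}}$. With $x_i=\ell_i-c$, Taylor's formula gives
$$L_i=-\operatorname{Im}\frac{e^{kc}x_i-e^{-kc}x_{i-1}}{2\sinh(kc)}+O(|x_i|^2+|x_{i-1}|^2).$$
By (3.4) and (3.5), $x_{i_0-1}$ and $x_{i_1}$ are $O(\mathcal E)$. Thus $S=-\operatorname{Im}\sum_{\mathcal I}\ell_i+O(\mathcal E)$. Next, $u'/u=kq+q'/q$ yields
$$\sum_{i\in\mathcal I}\ell_i=\int_{i_0}^{i_1+1}q+\frac1k\Big[\operatorname{Log}q(i)+\operatorname{Log}\frac{u_i}{u(i)\int K}\Big]_{i=i_0}^{i=i_1+1}.$$
The expression in brackets is the same function of $q(i+\cdot)|_{[-1,0]}$ at both ends, and it is Lipschitz for the supremum norm. By (3.5), its increment is $O(\mathcal E)$, and so is the increment of $\log h$. Integrating the second identity in (3.1) now gives
$$\int_{i_0}^{i_1+1}q_2^2\lesssim\mathcal E.$$

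*Step 3: control of $q$.* We have $q=h+(\sqrt3+\mathrm i)q_2$ and, by (3.1), $|h'|\lesssim|q_2|$. In the norm of $L^2(i-1,i+1)$, it follows that $\|q-h(i)\|\lesssim\|q_2\|$. Applying (3.4) with $h(i)$ in place of $c$, we get $\|q-c\|\lesssim\|q_2\|+|\ell_i-c|$. Summing the squares over $i_0<i\le i_1$ shows
$$\int_{i_0}^{i_1}|q-c|^2\lesssim\mathcal E.$$

*Step 4: control of $r$.* Split $(i_0,i_1)$ into at most $m+1$ intervals on which $r$ is constant. For such an interval $I$, let $w$ be its length, $\eta=|r-c^2|$ and $\mathcal E_I=\int_I|q-c|^2$. Integrate
$$r-c^2=k^{-1}(q-c)'+(q+c)(q-c)$$
against $\sin(\pi(x-\inf I)/w)$ over $I$, by parts in the first term. This gives $\eta^2w\lesssim(1+w^{-2})\mathcal E_I$. For $w\le1$, we deduce $\eta^2w=\eta^{4/3}(\eta^2w^3)^{1/3}\lesssim\mathcal E_I^{1/3}$. Hölder's inequality then yields
$$\int_{i_0}^{i_1}(r-c^2)^2\lesssim\mathcal E+m^{2/3}\mathcal E^{1/3}.$$
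As $r$ is constant on $(0,\kappa n)$ and on $((1-\kappa)n,n)$, the same bound holds over $(0,n)$. Rescaling proves the claim. ∎

#### 3.2.3 Comparison of observation laws

Here $\int K$ may vanish. Let $r_0$ be a reference resistivity that is constant on each cell $(i-1,i)$, with operators $A_0$ and $R_0$. Let $V$ be the real span of all $K_i$ and $K_i''$, so that $\dim V\le2n$. For $\omega>0$ and real $a\in H_0^1(0,n)$, put
$$\|a\|_\omega=\|R_0(\mathrm i\omega)a\|,\qquad\mathfrak d_\omega(a)=\|R(\mathrm i\omega)a\|^2-\|a\|_\omega^2.$$
Thus $\mathfrak d_\omega$ is the difference of the spectral densities in the two media. For a quadratic form $\mathfrak s_\omega$ on $V$, let $|\mathfrak s_\omega|_{\rm op}$ and $|\mathfrak s_\omega|_{\rm HS}$ be its operator and Hilbert–Schmidt norms relative to $\|\cdot\|_\omega$. Write $\mathbb Q_D$ for the centred cylindrical Gaussian law with covariance $\mathrm{Id}+D$.

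**3.5 Proposition.** *There are a Hilbert space $\mathcal H$ and a linear map $\mathfrak s\mapsto D[\mathfrak s]$, both independent of $r$, taking measurable families $(\mathfrak s_\omega)_{\omega>0}$ with bounded operator norm to self-adjoint operators on $\mathcal H$, such that*
$$\|D[\mathfrak s]\|\le\sup_\omega|\mathfrak s_\omega|_{\rm op},\qquad\|D[\mathfrak s]\|_{\rm HS}^2\lesssim n^2\int_0^\infty|\mathfrak s_\omega|_{\rm HS}^2\,d\omega.$$
*Whenever $\mathfrak d$ is such a family, $\mathbb P_\vartheta$ is the image of $\mathbb Q_{D[\mathfrak d]}$ under a map independent of $r$.*

*Proof.* See Appendix C. ∎

We perturb $r_0$ in the intervals $B_j=[j-\beta,j+\beta]$, $1\le j<n$, where the kernels are negligible. Call $\beta<1/4$ *admissible* if it is a fixed positive power of $\delta$, or if it is constant and $K$ vanishes within distance $2\beta$ of $\pm1/2$. Let $\chi$ be a smooth 1-periodic function that vanishes on $[-\beta,\beta]$, equals one on $[2\beta,1-2\beta]$, and satisfies $|\chi^{(l)}|\lesssim\beta^{-l}$ for each fixed $l$.

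**3.6 Lemma.** *Let $\beta$ be admissible, $a\in V$ and $z=\mathrm i\omega$. Write now*
$$u=R_0(z)(\chi a),\quad v=u'/r_0,\quad v_r=(R(z)(\chi a))'/r,\quad M_j=\sup_{B_j}(|u|+|v|).$$
*Then $\|v_r-v\|\lesssim\|(r-r_0)v\|$ and, uniformly in $\omega>0$,*
$$\mathfrak d_\omega(a)=-\frac1\omega\operatorname{Im}\int(r-r_0)vv_r+O\Big(\frac{n^{-6}\|a\|_\omega^2}{1+\omega}\Big),\tag{3.6}$$
$$\sum_jM_j^2\lesssim(1+\omega)^{-l}\|a\|_\omega^2\quad\text{for each fixed }l\in\mathbb N.\tag{3.7}$$

*Proof.* See Appendix C. ∎

By Proposition 3.5 and $\dim V\le2n$, the remainder in (3.6) contributes $O(\delta)$ to $\|D[\mathfrak d]\|_{\rm HS}$.

Now fix a constant $r_0$ and $\eta>0$ such that $r_0+\eta$ and $r_0-2\eta$ lie in $[1/\overline\vartheta,1/\underline\vartheta]$. Let $\mathcal J$ be the set of integers in $[\kappa n+1,(1-\kappa)n-1]$. For $j\in\mathcal J$, $g\in\mathbb N$ and $w>0$, divide $[j,j+3gw]$ into intervals of length $w$. Let $\rho_j$ take the values $\eta,-2\eta,\eta$, repeated $g$ times, on these intervals, and let it vanish elsewhere. For $\sigma\in\{0,1\}^{\mathcal J}$, put
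$$r_\sigma=r_0+\sum_j\sigma_j\rho_j,\qquad\nu=gw^3,$$
and let $\mathfrak d^\sigma$ be the corresponding family of forms. The next result says that these clusters have strength $\nu$ and hardly interact.

**3.7 Proposition.** *If $3gw\le\beta$ for an admissible $\beta$, there are self-adjoint operators $D_j$ on $\mathcal H$ such that, for all $x\in\mathbb R^{\mathcal J}$ and all $\sigma$,*
$$\Big\|\sum_jx_jD_j\Big\|\lesssim\nu|x|_\infty,\qquad\Big\|\sum_jx_jD_j\Big\|_{\rm HS}\lesssim n\nu|x|_2,$$
$$\Big\|D[\mathfrak d^\sigma]-\sum_j\sigma_jD_j\Big\|_{\rm HS}\lesssim n^{3/2}\nu w^2+\delta.$$

*Proof.* See Appendix C. ∎

#### 3.2.4 Derivation of the separation rate

We use two standard Gaussian facts. For self-adjoint Hilbert–Schmidt operators $D,D'$ of operator norm at most $1/2$,
$$\mathrm{TV}(\mathbb Q_D,\mathbb Q_{D'})\lesssim\|D-D'\|_{\rm HS},\tag{3.8}$$
$$\int\frac{d\mathbb Q_D}{d\mathbb Q_0}\frac{d\mathbb Q_{D'}}{d\mathbb Q_0}\,d\mathbb Q_0=\det(\mathrm{Id}-DD')^{-1/2}\le\exp\Big(\tfrac12\operatorname{tr}DD'+\|DD'\|_{\rm HS}^2\Big).\tag{3.9}$$
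For (3.8), see [11, Proposition 2.3]. The identity in (3.9) is a Gaussian integral, and the inequality follows from the series for $\log\det$.

*Proof of Theorem 3.2.* (i) Put $\Xi=2\sum_{\mathcal I}|\widehat\ell_i-\ell_i|^2+|\widehat S-S|$. Then
$$\widehat{\mathcal V}+|\widehat S|\le2(\mathcal V+|S|)+\Xi,\qquad\mathcal V+|S|\le2(\widehat{\mathcal V}+|\widehat S|)+\Xi.$$
By Proposition 3.3, for large $B$ the event $\{\Xi\le Bmt_\delta/2\}$ has probability at least $1-\alpha/2$, uniformly over $\Theta_m$. We work on this event.

If $\vartheta\in\Theta_0$, the test accepts for large $B$, by Proposition 3.4. If $\vartheta\in\Theta_m$ and the test accepts, then $\mathcal E\lesssim Bm\delta\sqrt\Lambda$. Since $\delta\sqrt\Lambda\le1$, Proposition 3.4 gives $d^2(\vartheta,\Theta_0)\lesssim B\psi_\delta(m)$. This proves (i).

(ii) Assume first that $m\le\delta^{-\gamma}$, or that $m\le\delta^{-7/4}$ and $K$ vanishes near $\pm1/2$. With $J=|\mathcal J|\asymp n$ and a small $c_*\in(0,1)$, choose
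$$s=\min\{\lfloor m/4\rfloor,J\},\qquad g=\lfloor m/(4s)\rfloor,\qquad w^3=c_*\delta\sqrt\Lambda.$$
The implied constants below do not depend on $c_*$. We have $sg\asymp m$ and
$$gw\lesssim w+m\delta w\le w+c_*^{1/3}m^{2/3}\delta^{7/6}.$$
In both cases, $3gw$ is therefore at most an admissible $\beta$ if $c_*$ is small. Furthermore,
$$n^2\nu^2=c_*^2g^2\Lambda\lesssim c_*^2\log(1+n/s^2).\tag{3.10}$$
For $g=1$, this follows from $s\le m$. Otherwise $s=J$, and $g^2\Lambda\le g^2n/m^2\lesssim1/n$.

Take $s$ disjoint subsets of $\mathcal J$, each of size $\lfloor J/s\rfloor$. Draw one element from each, uniformly and independently, and let $\sigma$ be the indicator vector of the selection. The diffusivity $\vartheta_\sigma$ with resistivity $r_\sigma$ has at most $4sg\le m$ jumps. It takes each of two fixed values on a set of measure at least $\delta sgw$. Hence
$$d^2(\vartheta_\sigma,\Theta_0)\gtrsim c_*^{1/3}\psi_\delta(m).$$

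Write $D_\sigma=\sum_j\sigma_jD_j$. By (3.10), $\nu\lesssim n^{-1}\sqrt{\log n}$, so $n^{3/2}\nu w^2\lesssim n^{-1/6}\log n$. Proposition 3.7 and (3.8) show that replacing $\mathbb Q_{D[\mathfrak d^\sigma]}$ by $\mathbb Q_{D_\sigma}$ costs $o(1)$ in total variation, uniformly in $\sigma$ and $m$.

Let $\sigma'$ be an independent copy of $\sigma$. Then $\|D_\sigma D_{\sigma'}\|_{\rm HS}^2\lesssim n^3\nu^4=o(1)$. The Gram matrix $\mathcal G=(\operatorname{tr}D_iD_j)_{i,j}$ satisfies $0\le\mathcal G\le\mu\,\mathrm{Id}$ with $\mu\lesssim n^2\nu^2$. For every $l\in\mathbb N$, it follows that
$$\mathbb E(\sigma^\top\mathcal G\sigma')^l=\big\langle\mathbb E\sigma^{\otimes l},\mathcal G^{\otimes l}\,\mathbb E\sigma^{\otimes l}\big\rangle\le\mu^l\,\mathbb E(\sigma^\top\sigma')^l.$$
The overlap $\sigma^\top\sigma'$ is binomial with parameters $s$ and $1/\lfloor J/s\rfloor$. By (3.9),
$$1+\chi^2(\mathbb E\mathbb Q_{D_\sigma},\mathbb Q_0)\le e^{o(1)}\,\mathbb Ee^{\mu\sigma^\top\sigma'}\le\exp\Big(o(1)+\frac{2s^2}J(e^\mu-1)\Big).$$
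For small $c_*$, (3.10) and Bernoulli's inequality give $e^\mu-1\lesssim c_*^2n/s^2$. The divergence is thus $O(c_*^2)+o(1)$. By Proposition 3.5, the mixture of the $\mathbb P_{\vartheta_\sigma}$ is within total variation $\alpha$ of the law under $r_0$, for small $c_*$ and $\delta$. Every test then has risk at least $1-\alpha$.

For $m>\delta^{-7/4}$, the last assertion follows by using $m'=\lfloor\delta^{-7/4}\rfloor$ jumps, since $\psi_\delta(m')\asymp1$. ∎

### 3.3 Locating a change point among small additional steps

Fix distinct $\vartheta_-,\vartheta_+\in(\underline\vartheta,\overline\vartheta)$, regarded as known. Let $\vartheta_\tau=\vartheta_-\mathbf 1_{(0,\tau)}+\vartheta_+\mathbf 1_{[\tau,1)}$ be the diffusivity of [12]. For $0<\varepsilon<|\vartheta_+-\vartheta_-|/2$, let $\mathcal N_\varepsilon$ be the set of diffusivities with $\|\vartheta-\vartheta_\tau\|_\infty\le\varepsilon$ for some $\tau\in[\kappa,1-\kappa]$. This $\tau=\tau(\vartheta)$ is unique.

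**3.8 Theorem.** *(i) Fix $p\in\mathbb N$, $\alpha\in(0,1)$ and $\varepsilon$ as above. There is $c>0$ such that, for small $\delta$, there are $\tau_0\in[\kappa,1-\kappa]$ and $\vartheta\in\mathcal N_\varepsilon\cap\Theta_{3p+2}$ with*
$$\mathrm{TV}(\mathbb P_\vartheta,\mathbb P_{\vartheta_{\tau_0}})\le\alpha,\qquad\min\big\{|\tau(\vartheta)-\tau_0|,\ d^2(\vartheta,\Theta_1)\big\}\ge2c\,\delta^{1+\frac1{2p+1}}.$$
*In particular,*
$$\inf_{\widehat\tau}\ \sup_{\vartheta\in\mathcal N_\varepsilon\cap\Theta_{3p+2}}\mathbb P_\vartheta\Big(|\widehat\tau-\tau(\vartheta)|\ge c\,\delta^{1+\frac1{2p+1}}\Big)\ge\frac{1-\alpha}2.$$

*(ii) If $\int K\ne0$ and $\varepsilon$ is small enough, there are $C>0$ and an estimator with $\sup_{\vartheta\in\mathcal N_\varepsilon}\mathbb P_\vartheta(|\widehat\tau-\tau(\vartheta)|>C\delta)\to0$.*

The idea is to move the jump and then restore the transfer matrix to high order by small steps. Let $r_\pm=1/\vartheta_\pm$, and let $r_*$ equal $r_-$ on $(-1,0)$ and $r_+$ on $(0,1)$. For $\zeta\in\mathbb C$, the functions
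$$y_1^0(x)=\cosh(\sqrt{\zeta r_*}\,x),\qquad y_2^0(x)=\sinh(\sqrt{\zeta r_*}\,x)/\sqrt{\zeta r_*}$$
solve $y''=\zeta r_*y$. Given a bounded $\rho$, let $y_j$ solve $y''=\zeta(r_*+\rho)y$ with the same value and derivative at $-1$ as $y_j^0$. Define the entire functions
$$\Phi_{ij}(\zeta)=\int_{-1}^1\rho\,y_i^0y_j,\qquad i,j\in\{1,2\}.$$

**3.9 Lemma.** *There are points $x_1,\dots,x_{3p}\in(-1,1)$ and arbitrarily small $b_0>0$ and $b\in\mathbb R^{3p}\setminus\{0\}$ such that*
$$\rho=(r_--r_+)\mathbf 1_{(0,b_0)}+\sum_{i=1}^{3p}b_i\mathbf 1_{(x_i,1)}$$
*satisfies $\Phi_{ij}(\zeta)=O(|\zeta|^p)$ as $\zeta\to0$, for all $i,j$.*

*Proof.* The coefficients of $\zeta^l$ in $(y_1^0)^2$, $y_1^0y_2^0$ and $(y_2^0)^2$ are positive multiples of
$$r_*^lx^{2l},\qquad r_*^lx^{2l+1},\qquad r_*^lx^{2l+2}.\tag{3.11}$$
For $0\le l<p$, these $3p$ functions are linearly independent. Indeed, a linear relation splits by degree in $x$, and the only pairs of equal degree are $r_*^lx^{2l}$ and $r_*^{l-1}x^{2l}$. These are independent because $r_-\ne r_+$. The integrals of the functions (3.11) over $(x,1)$ are then independent continuous functions of $x$. We can therefore choose non-zero points $x_1,\dots,x_{3p}$ at which their values form an invertible matrix.

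Collect the first $p$ Taylor coefficients of $\Phi_{11},\Phi_{12},\Phi_{22}$ in a vector of $\mathbb R^{3p}$. Its entries are iterated integrals, and for small $b_0\ge0$ they are polynomials in $(b_0,b)$. The vector vanishes at the origin, where its derivative in $b$ is invertible by the choice of the $x_i$. The implicit function theorem gives zeros $(b_0,b)$ with $b_0>0$ arbitrarily small and $b=O(b_0)$. Here $b\neq0$, because $\int\rho=\Phi_{11}(0)=0$.

It remains to treat $\Phi_{21}$. The Wronskian $y_i^0y_j'-(y_i^0)'y_j$ has derivative $\zeta\rho y_i^0y_j$. At $x=1$, the four Wronskians thus form the matrix
$$\begin{pmatrix}\zeta\Phi_{11}&1+\zeta\Phi_{12}\\-1+\zeta\Phi_{21}&\zeta\Phi_{22}\end{pmatrix}.$$
Its determinant is one, as both fundamental systems have Wronskian one. Hence $\Phi_{21}(1+\zeta\Phi_{12})=\Phi_{12}+\zeta\Phi_{11}\Phi_{22}=O(|\zeta|^p)$. ∎

*Proof of Theorem 3.8.* (i) Fix $\rho$ from Lemma 3.9 with $b$ sufficiently small, and extend it by zero. Let $j=\lfloor n/2\rfloor$ and $\tau_0=j\delta$, and let $r_0$ be the resistivity of $\vartheta_{\tau_0}$. For $c_*\in(0,1)$, put
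$$r(x)=r_0(x)+\rho\Big(\frac{x-j}w\Big),\qquad w=(c_*\delta)^{1/(2p+1)}.$$
The corresponding $\vartheta$ lies in $\mathcal N_\varepsilon\cap\Theta_{3p+2}$, and $\tau(\vartheta)-\tau_0=b_0w\delta$. Since $b\ne0$ is small, $\vartheta$ takes three fixed distinct values on sets of measure $\gtrsim w\delta$. Elements of $\Theta_1$ take at most two values, so $d^2(\vartheta,\Theta_1)\gtrsim w\delta$.

Apply Lemma 3.6 with $\beta=\delta^{1/(2p+1)}$, and put $I=[j-w,j+w]$ and $\zeta=\mathrm i\omega w^2$. After rescaling $I$ to $[-1,1]$, the flux $v$ is a combination of $y_1^0,y_2^0$, and $v_r$ is a combination of $y_1,y_2$. For $|\zeta|\le1$, compactness shows that the coefficients are bounded by a constant times the $L^2$-norms of these combinations. Lemma 3.9 therefore gives
$$\Big|\int(r-r_0)vv_r\Big|\lesssim|\zeta|^p\|v\|_{L^2(I)}\|v_r\|_{L^2(I)}\lesssim\omega^pw^{2p+1}M_j^2.$$
The last step uses $\|v_r-v\|\lesssim\|v\|_{L^2(I)}$. For $|\zeta|>1$, the same bound follows from the Cauchy–Schwarz inequality.

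The integral depends on $a$ only through $(u(j),v(j))\in\mathbb C^2$, since these values determine $v$ on $I$ and hence $v_r-v$. The main term of (3.6) thus has rank at most four. By (3.7), its operator norm is $O(w^{2p+1}/(1+\omega))$. Proposition 3.5 yields
$$\|D[\mathfrak d]\|_{\rm HS}\lesssim nw^{2p+1}+\delta=c_*+\delta.$$
By (3.8), the total variation is at most $\alpha$ for small $c_*$ and $\delta$. The bound for estimators is Le Cam's two-point inequality.

(ii) Put $c_\pm=\vartheta_\pm^{-1/2}$ and $\tau=\tau(\vartheta)$. By (3.3) and (3.4), for $i\in\mathcal I$,
$$|\ell_i-c_-|\lesssim\varepsilon+\delta\quad\text{if }i\le\tau n-1,\qquad|\ell_i-c_+|\lesssim\varepsilon+e^{-c_1(i-\tau n)}\quad\text{if }i\ge\tau n+1.$$
By Proposition 3.3, $\max_{\mathcal I}|\widehat\ell_i-\ell_i|\to0$ in probability, uniformly in $\vartheta$. Let $\widehat\tau/\delta$ be the first $i\in\mathcal I$ with $|\widehat\ell_i-c_+|<|\widehat\ell_i-c_-|$, or $i_1$ if there is none. For small $\varepsilon$, this index is $\tau n+O(1)$ with probability tending uniformly to one. ∎

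## 4 Discussion

**No change versus one change.** For every fixed $m\ge4$, the hypothesis of no change can be tested at squared distance $\delta^{4/3}\log^{1/6}(1/\delta)$. By Theorem 3.8, the hypothesis of at most one change admits no exponent above one that works for all fixed $m$. The reason is visible in (3.11). Without a jump, these functions are linearly dependent and the construction of Lemma 3.9 fails. Identity (3.1) shows that no other construction can succeed.

**Scope.** Theorem 3.2 does not determine the rates for $m\le3$, and its test uses the bound $m$. Theorem 3.8 identifies the optimal exponent over $\mathcal N_\varepsilon$ for small $\varepsilon>0$. It does not claim that $1+1/(2p+1)$ is sharp for a given $p$, and it says nothing about the exact one-jump model $\varepsilon=0$.

**Perspectives.** The upper bounds use measurements that are continuous in time and free of measurement error, as in [12]. It would be useful to know how much additional noise the exponent $4/3$ tolerates. In higher dimensions, a replacement for the Riccati equation would be needed.

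## A Analytical results

*Proof of Lemma 3.1.* (i) We have $(u\bar v)'=r|v|^2+\bar z|u|^2$. For $x>0$, the number $u(x)\overline{v(x)}$ is therefore non-zero with argument in $(-\pi/3,0)$. Hence $\varphi:=\arg q\in(-\pi/6,\pi/6)$. Differentiation gives $q'=k(r-q^2)$, and so
$$|q|'=k_0\big(r\cos(\pi/6-\varphi)-|q|^2\cos(\pi/6+\varphi)\big).$$
Both cosines lie in $[1/2,1]$, and $q(0)=0$. Thus $|q|\le(2/\underline\vartheta)^{1/2}$ everywhere and $|q|\ge c_0$ for $x\ge1/(2k_0)$, with $c_0>0$ independent of $k_0$.

Next, $h=-2\operatorname{Im}(e^{-\mathrm i\pi/6}q)=2|q|\sin(\pi/6-\varphi)$ lies in $(0,3\underline\vartheta^{-1/2}]$, and
$$h'=2k_0\operatorname{Im}q^2=4k_0q_2(h+\sqrt3q_2).$$
Division by $4k_0h$ gives the second identity in (3.1). If $x\ge1/(2k_0)$ and $h\le2c_0\sin(\pi/12)$, then $\varphi\ge\pi/12$ and $h'\ge k_0c_0^2$. Hence $h\ge\min\{2c_0\sin(\pi/12),c_0^2/2\}$ for $x\ge1/k_0$.

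(ii) On $[1/k_0,n]$, we have $|u'/u|=|kr/q|\le Ck_0$, with $C$ independent of $k_0$. By taking $k_0$ small, we make $u_i/(u(i)\int K)$ and $u_{i+1}/u_i$ as close to one as we wish there. We also arrange that $e^{kc}\in\mathbb D$ for all $0\le c\le3\underline\vartheta^{-1/2}$.

Let $(\tilde u,\tilde v)$ be a non-zero solution of the same system with $\tilde u(n)=0$. By reflection, $\tilde u$ and $\tilde q=-k\tilde u/\tilde v$ satisfy the same bounds on $[0,n-1/k_0]$. Green's formula gives, for $i<j$,
$$\Gamma_{ij}=\frac{u_i\int K_j\tilde u}{v\tilde u-u\tilde v},\qquad v\tilde u-u\tilde v=k\,u\tilde u\Big(\frac1q+\frac1{\tilde q}\Big).$$
The denominator is constant, and we evaluate it at $x=i$. The arguments of $q$ and $\tilde q$ lie in $(-\pi/6,\pi/6)$, so $|1/q+1/\tilde q|\asymp1$. The claims follow. ∎

**A.1 Lemma.** *In the setting of Section 3.1, the estimates (3.3) and (3.4) hold for every diffusivity.*

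*Proof.* We have
$$(q-c)'=k(r-c^2)-k(q+c)(q-c).$$
For $c\in\mathcal C$, $\operatorname{Re}(k(q+c))\ge c_1:=\underline c\operatorname{Re}k$, where $\underline c=\min\mathcal C$. Variation of constants proves (3.3).

On $(i-1,i+1)$, the function $ku(x)/v(i)=q(x)\exp(k\int_i^xq)$ differs from $ce^{kc(x-i)}$ by $O(\|q-c\|_{L^2(i-1,i+1)})$ in $L^2$. Integrating against $K_{i+1}-e^{kc}K_i$, which annihilates $e^{kcx}$, gives
$$|u_{i+1}-e^{kc}u_i|\lesssim|v(i)|\,\|q-c\|_{L^2(i-1,i+1)}.$$
Since $|u_i|\asymp|v(i)|$ and $\operatorname{Log}$ is Lipschitz on $\mathbb D$, (3.4) follows. ∎

## B Proofs for the concentration analysis

*Proof of Proposition 3.3. Step 1: bias.* The stochastic Fubini theorem gives
$$Z_i(t)=\int_0^t\langle g_{t-s}(A)K_i,dW(s)\rangle,\qquad g_t(\lambda)=\frac{ze^{-zt}-\lambda e^{-\lambda t}}{z-\lambda}.$$
As $\arg z=\pi/3$, we have $|z-\lambda|\ge(|z|+\lambda)/2$. Hence $|g_t(\lambda)|\lesssim e^{-t\operatorname{Re}z}+\min(1,\lambda)e^{-\lambda t}$. Uniformly in $\lambda>0$,
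$$\int_0^\infty\big(|g_t(\lambda)|+(1+t)|g_t(\lambda)|^2\big)\,dt\lesssim1,\qquad\int_0^\infty g_t(\lambda)^2\,dt=\frac1{2(z+\lambda)}.\tag{B.1}$$
Itô's isometry yields $\mathbb E|Z_i(t)|^2\lesssim1$ and
$$|\mathbb E\widehat\Gamma_{ij}-\Gamma_{ij}|\le\frac2N\sup_\lambda\int_0^\infty t|g_t(\lambda)|^2\,dt\lesssim\frac1N.$$

*Step 2: fluctuations.* Let $\mathcal Z_j\colon L^2((0,N)\times(0,n))\to L^2((0,N);\mathbb C)$ be the linear map that produces $Z_j$ from the noise. Apply Young's inequality with (B.1) in each eigenspace of $A$. As the $K_j$ are orthonormal, this gives
$$\sum_j\|\mathcal Z_j\varphi\|^2\lesssim\|\varphi\|^2.\tag{B.2}$$

Consider a real linear functional of $\widehat{\mathbf\Gamma}_i$ with bounded coefficients. It is a quadratic form in the noise, bounded in absolute value by a constant times $N^{-1}\sum_{j=i-1}^{i+2}\|\mathcal Z_j\varphi\|^2$. The latter form has operator norm $O(1/N)$ by (B.2), and trace $O(1)$ by Step 1. After centring, the functional can thus be written as
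$$\xi=\sum_la_l(G_l^2-1),\qquad\max_l|a_l|\lesssim1/N,\qquad\sum_la_l^2\lesssim1/N,\tag{B.3}$$
with independent standard normal $G_l$. In particular, $\mathbb E|\widehat{\mathbf\Gamma}_i-\mathbf\Gamma_i|^2\lesssim\delta^2$. Since $H_1$ is Lipschitz, the first assertion follows.

*Step 3: thresholding.* Let $\xi_i$ be the derivative of $H_2$ at $\mathbf\Gamma_i$ applied to $\widehat{\mathbf\Gamma}_i-\mathbb E\widehat{\mathbf\Gamma}_i$. It has the form (B.3), and Taylor's formula gives $\mathbb E|\widehat L_i-L_i-\xi_i|\lesssim\delta^2$. Put $F=\sum_{i\in\mathcal I:L_i=0}f(\xi_i)$. The function $f$ is 1-Lipschitz with $|f(x)-x|\le t_\delta$. Therefore
$$\mathbb E|\widehat S-S|\le C\delta+3mt_\delta+\mathbb E\Big|\sum_{i\in\mathcal I:L_i\ne0}\xi_i\Big|+\mathbb E|F|.\tag{B.4}$$

The $L^1$ Berry–Esseen inequality [6, Section 4.1] bounds the Wasserstein distance between a sum of independent centred variables $X_l$ and the centred normal law of equal variance by $C\sum\mathbb E|X_l|^3/\sum\mathbb EX_l^2$. For (B.3), this is $O(1/N)$. Since $f$ is odd and 1-Lipschitz, $|\mathbb EF|\lesssim n/N\lesssim\delta$.

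For the variances we use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, where $\nabla$ is the derivative with respect to the noise [10]. With $\zeta_i^2=\sum_{j=i-1}^{i+2}\|Z_j\|_{L^2(0,N)}^2$, we have
$$|\langle\nabla\xi_i,\varphi\rangle|\lesssim\frac{\zeta_i}N\Big(\sum_{j=i-1}^{i+2}\|\mathcal Z_j\varphi\|^2\Big)^{1/2},\qquad\mathbb E\zeta_i^4\lesssim N^2.$$
The Cauchy–Schwarz inequality and (B.2) then show $\|\sum_ix_i\nabla\xi_i\|^2\lesssim N^{-2}\sum_ix_i^2\zeta_i^2$ for all real $x_i$. Consequently,
$$\operatorname{Var}\Big(\sum_{i:L_i\ne0}\xi_i\Big)\lesssim\delta^2\min(m,n),\qquad\operatorname{Var}F\lesssim\delta^2\sum_{i\in\mathcal I}\mathbb P(|\xi_i|\ge t_\delta)^{1/2}.$$
Since $t_\delta\le1$, Bernstein's inequality for (B.3) gives $\mathbb P(|\xi_i|\ge t_\delta)\le2e^{-cNt_\delta^2}$. For large $C_1$, this is at most $2e^{-2\Lambda}$. Both variances are then bounded by a constant times
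$$\delta^2ne^{-\Lambda}=\delta^2\frac{m^2n}{m^2+n}\le\delta^2m^2\Lambda.$$
Inserting these bounds in (B.4) completes the proof. ∎

## C Remaining proofs for the lower bounds

*Proof of Proposition 3.5.* Let $\bar Y$ be the stationary solution, with covariance $(2A)^{-1}e^{-|t-s|A}$. For $t\ge0$, the process $(\bar Y(t)-\bar Y(-t))/\sqrt2$ has covariance $(2A)^{-1}(e^{-|t-s|A}-e^{-(t+s)A})$, which is that of $Y$. The data can therefore be generated, without knowledge of $r$, from the variables
$$\int_{-N}^N\langle\bar Y(t),\varphi(t)\rangle\,dt,\qquad\varphi\in L^2((-N,N);V).$$
Their variances are $(2\pi)^{-1}\int_{\mathbb R}\|R(\mathrm i\omega)\widehat\varphi(\omega)\|^2d\omega$, where $\widehat\varphi$ is the Fourier transform in time.

Put $U_\varphi(t)=\int_{-\infty}^te^{-(t-s)A_0}\varphi(s)\,ds$, so that $\widehat U_\varphi(\omega)=R_0(\mathrm i\omega)\widehat\varphi(\omega)$. Let $\mathcal H$ be the closure of these functions in $L^2(\mathbb R;L^2(0,n))$, and let $\Pi$ be the projection onto $\mathcal H$.

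Extend $\mathfrak s_\omega$ evenly in $\omega$ and as a Hermitian form to $V+\mathrm iV$. Represent it by a self-adjoint operator on $R_0(\mathrm i\omega)(V+\mathrm iV)$, extended by zero to the orthogonal complement. Let $\mathcal S$ be the Fourier multiplier with this symbol, and put $D[\mathfrak s]=\Pi\mathcal S\Pi$. Indexed by $U_\varphi$, the variables above have covariance $\mathrm{Id}+D[\mathfrak d]$. The operator norm bound is immediate.

Each $U_\varphi$ vanishes before time $-N$ and equals $e^{-(t-N)A_0}U_\varphi(N)$ after time $N$. Moreover, $\lambda_*N\lesssim1$, and $\int_0^\infty e^{(\lambda_*-2\lambda)t}dt\le2\int_0^\infty e^{-2\lambda t}dt$ for $\lambda\ge\lambda_*$. Hence $\|e^{\lambda_*|t|/2}\Pi\|\lesssim1$. By Plancherel's theorem,
$$\|D[\mathfrak s]\|_{\rm HS}^2\lesssim\|\mathcal Se^{-\lambda_*|t|/2}\|_{\rm HS}^2=\frac2{\pi\lambda_*}\int_0^\infty|\mathfrak s_\omega|_{\rm HS}^2\,d\omega.\qquad∎$$

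*Proof of Lemma 3.6. Step 1: truncation.* On each cell, $a\in V$ is a translate of an element of $\operatorname{span}\{K,K''\}$. All derivatives of $K$ vanish at $\pm1/2$. By admissibility of $\beta$, for each fixed $l$,
$$\|a\|_{H^l}\lesssim\|a\|,\qquad\|a-\chi a\|_{H^l}\lesssim n^{-10}\|a\|.$$
Both $a$ and $\chi a$ lie in the domain of every power of $A_0$. From $\|a\|^2=\langle R_0(z)a,(\bar z+A_0)a\rangle$, we obtain
$$\|a\|\lesssim(1+\omega)\|a\|_\omega.\tag{C.1}$$
For $\lambda\ge\lambda_*$, we have $(\omega^2+\lambda^2)^{-1}\lesssim n^4$ and $|(\omega^2+\lambda^2)^{-1}-\omega^{-2}|\le\lambda\omega^{-3}$. Thus $|\mathfrak d_\omega(\varphi)|\lesssim n^4(1+\omega)^{-3}\|\varphi\|_{H^1}^2$ on $H_0^1$. Polarisation and (C.1) give
$$|\mathfrak d_\omega(a)-\mathfrak d_\omega(\chi a)|\lesssim n^{-6}(1+\omega)^{-1}\|a\|_\omega^2.$$

*Step 2: the flux equation.* Define $\mathfrak h(y,\varphi)=\int(y'\varphi'+zry\varphi)$ on $H^1(0,n)$. Then
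$$|\mathfrak h(y,\bar y)|\gtrsim\|y'\|^2+\omega\|y\|^2.\tag{C.2}$$
The resolvent equation reads $zR(z)(\chi a)=\chi a+v_r'$. Testing it with $\varphi'$ gives $\mathfrak h(v_r,\varphi)=\int(\chi a)'\varphi$. Subtracting the same identity for $r_0$, we get
$$\mathfrak h(v_r-v,\varphi)=-z\int(r-r_0)v\varphi.\tag{C.3}$$
With (C.2), this implies $\|v_r-v\|\lesssim\|(r-r_0)v\|$. Furthermore,
$$z\int\chi a\,(R(z)-R_0(z))(\chi a)=-\int(\chi a)'(v_r-v)=-\mathfrak h(v_r,v_r-v)=z\int(r-r_0)vv_r.$$
Since $(\omega^2+\lambda^2)^{-1}=-\omega^{-1}\operatorname{Im}(z+\lambda)^{-1}$, this proves (3.6).

*Step 3: local bounds.* We have $\|R_0(z)\|\lesssim n^2/(1+\omega)$, so Step 1 gives $\|u\|\lesssim\|a\|_\omega$. For $l\ge1$, the inequality $\lambda^l/|z+\lambda|\le(\lambda^{l-1}+\lambda^l)/(1+\omega)$ and (C.1) give $\|A_0^lu\|\lesssim\|a\|_\omega$.

For $U$ in the domain of $A_0$, Sobolev's inequality on unit intervals shows
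$$\sum_j\sup_{B_j}(|U|+|U'/r_0|)^2\lesssim\|U\|^2+\|A_0U\|^2.$$
Apply this to $u$ and to $A_0^lu$. The latter equals $(-z)^lu$ on every $B_j$, because $\chi a$ vanishes there. Hence $(1+\omega^{2l})\sum_jM_j^2\lesssim\|a\|_\omega^2$, which implies (3.7). ∎

*Proof of Proposition 3.7.* Each triple $\eta,-2\eta,\eta$ has vanishing zeroth and first moments. Thus $\rho_j=P_j''$ for a $C^1$-function $P_j$ supported in $[j,j+3gw]$, with
$$|P_j|\lesssim w^2,\qquad|P_j'|\lesssim w,\qquad\int|P_j|\lesssim\nu.$$
Use the notation of Lemma 3.6. Put $P=\sum_j\sigma_jP_j$, $\rho=P''$, $r=r_\sigma$ and
$$F(\varphi)=\int P\big(2u\varphi'+(r_0+r)v\varphi\big).$$
On the support of $P$, we have $v'=zu$ and $v''=zr_0v$. Two integrations by parts give
$$\int\rho v\varphi+\mathfrak h(Pv,\varphi)=zF(\varphi).\tag{C.4}$$
By (C.3), the function $y=v_r-v-zPv$ therefore satisfies $\mathfrak h(y,\varphi)=-z^2F(\varphi)$. Taking $\varphi=y$ in (C.4) gives $\int\rho vy=zF(y)+z^2F(Pv)$. Since $\int\rho v^2=\int P(v^2)''$, we arrive at
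$$\int\rho vv_r=\Big[z\int P\big(2zu^2+(2r_0+\rho)v^2\big)+z^2F(Pv)\Big]+zF(y).\tag{C.5}$$

*The local terms.* The bracket in (C.5) is a sum of integrals over the intervals $B_j$ with $\sigma_j=1$, and the integrands do not otherwise depend on $\sigma$. Each integral is $O(\nu\omega(1+\omega)^2M_j^2)$. Let $\mathfrak s_{j,\omega}(a)$ be $-\omega^{-1}$ times the imaginary part of the $j$th one. By (3.7),
$$\sum_{j\in\mathcal J}|\mathfrak s_{j,\omega}(a)|\le e_\omega\|a\|_\omega^2,\qquad e_\omega=\frac{C\nu}{1+\omega}.$$
Hence $|\sum_jx_j\mathfrak s_{j,\omega}|_{\rm op}\le e_\omega|x|_\infty$.

Each $\mathfrak s_{j,\omega}$ depends only on $(u(j),v(j))\in\mathbb C^2$. The operator $S_j$ that represents it on $(V,\|\cdot\|_\omega)$ thus has rank at most four and trace norm at most $4e_\omega$. With suitable signs,
$$\sum_j|\operatorname{tr}S_iS_j|=\operatorname{tr}\Big(S_i\sum_j\pm S_j\Big)\le4e_\omega^2.$$
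Schur's test gives $|\sum_jx_j\mathfrak s_{j,\omega}|_{\rm HS}\le2e_\omega|x|_2$. By Proposition 3.5, the operators $D_j=D[\mathfrak s_j]$ satisfy the first two claims.

*The remainder.* Since $\int P_j^2\lesssim\nu w^2$,
$$|F(\varphi)|^2\lesssim(1+\omega^{-1})\,\nu w^2\Big(\sum_jM_j^2\Big)\big(\|\varphi'\|^2+\omega\|\varphi\|^2\big).$$
Combining this with $\mathfrak h(y,\bar y)=-z^2F(\bar y)$, (C.2) and (3.7), we find
$$\omega^{-1}|zF(y)|\lesssim\omega(1+\omega)\,\nu w^2\sum_jM_j^2\lesssim\frac{\nu w^2}{1+\omega}\|a\|_\omega^2.$$
As $\dim V\le2n$, Proposition 3.5 bounds the Hilbert–Schmidt norm of the corresponding operator by $O(n^{3/2}\nu w^2)$. Adding the $O(\delta)$ contribution from (3.6) proves the last claim. ∎

## References

[1] R. Altmeyer and M. Reiß. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* 31 (2021), 1–38.

[2] R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* 52 (2024). arXiv:2211.02496.

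[3] H. Ammari, H. Kang, H. Lee and M. Lim. Enhancement of near cloaking using generalized polarization tensors vanishing structures. Part I: The conductivity problem. *Comm. Math. Phys.* 317 (2013). arXiv:1104.3936.

[4] A. J. Ångström. New method of determining the thermal conductibility of bodies. *Phil. Mag.* 25 (1863).

[5] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8 (2002), 577–606.

[6] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[7] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45 (2017). arXiv:1502.00665.

[8] C. Conca, R. Orive and M. Vanninathan. On Burnett coefficients in periodic media. *J. Math. Phys.* 47 (2006).

[9] R. Killip and M. Vişan. KdV is well-posed in $H^{-1}$. *Ann. of Math.* 190 (2019), 249–305.

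[10] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

[11] G. Pasemann and M. Reiß. Information bounds for inference in stochastic evolution equations observed under noise. *SIAM J. Math. Anal.* 58 (2026), 1485–1529. arXiv:2505.14051.

[12] M. Reiß, C. Strauch and L. Trottner. Change point estimation for a stochastic heat equation. *Ann. Statist.* 54 (2026), 277–299. arXiv:2307.10960.

[13] S. R. Sklan, X. Bai, B. Li and X. Zhang. Detecting thermal cloaks via transient effects. *Sci. Rep.* 6 (2016), 32915.

[14] A. Tiepner and L. Trottner. Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.

[15] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51 (2023). arXiv:2010.11470.
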